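\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin = 1in]{geometry}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bw}{\bs w}
\newcommand{\bb}{\bs\beta}
\newcommand{\bg}{\bs g}
\newcommand{\bh}{\bs h}
\newcommand{\bx}{\bs x}
\newcommand{\bH}{\bs H}
\newcommand{\bD}{\bs D}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\Dw}{\Delta_{\mathrm w}}
\newcommand{\Dp}{\Delta_{\mathrm p}}
\newcommand{\wBS}{\hat{\bw}_{\scriptscriptstyle\mathrm{BS}}}
\newcommand{\wMS}{\hat{\bw}_{\scriptscriptstyle\mathrm{MS}}}
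\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\CV}{CV}
\DeclareMathOperator{\expit}{expit}
\allowdisplaybreaks

\title{The Price of Oracle Weights in Bayesian Stacking of Fixed Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bayesian stacking averages candidate models using weights chosen by leave-one-out cross-validation. When the candidates share a regular likelihood of fixed dimension and differ only in their fixed priors, their risks differ by $O(n^{-2})$, which is too little for existing oracle properties to detect. This paper studies stacking at that scale. Under smoothness, moment and nondegeneracy conditions, stacking of linear regression means, and of predictive densities in log-concave models, exceeds the risk of the best fixed average by $O(n^{-7/4})$, whether or not the model is correct. Two centered normal priors attain this order in the worst case, so stacking can lose to every candidate by far more than the candidates differ. The cause is not cross-validation. For i.i.d.\ data from a correct model and two priors that satisfy a crossing condition, any rule whose weights have regret at most $\eta n^{-2}$ near the crossing has worst-case excess risk at least $(c\eta^{-1/2}-C)n^{-2}$. Penalized stacking attains this trade-off. For any two distinct normal priors in a correct linear model, selection by cross-validation has the larger worst-case order $n^{-3/2}$.
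\end{abstract}

\section{Introduction}

Choosing a prior is part of specifying a Bayesian model, and several priors often seem equally defensible. One response is to select among them by cross-validation. Another is to keep them all and average their predictions, with weights that minimize a cross-validation criterion. The second approach is known as \textit{stacking} \citep{Wolpert1992, Breiman1996}.

Frequentist support for averaging usually takes the form of an \textit{oracle property}: the loss of the estimated average, divided by the loss of the best average, tends to one \citep{Hansen2007, HansenRacine2012}. For affine estimators there are also finite-sample oracle inequalities \citep{Bellec2018, Peng2026}, with remainders of order $n^{-1}$ or larger per observation. For nested least squares models, \cite{Chen2023} show that a stack can improve on the selected model.

Bayesian versions of stacking combine either posterior means \citep{ClydeIversen2013} or predictive densities \citep{Yao2018}, and \cite{LeClarke2017} justify them in terms of posterior expected loss. \cite{Zulj2024} take up the frequentist evaluation of stacks whose candidates have the same likelihood and different priors. They prove the oracle property for linear regression with normal priors, and discuss its extension to logistic regression and $\mathcal T$ priors. In their simulations, stacking does as well as or better than selection by cross-validation.

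However, if the priors do not change with $n$, all averages have the same loss up to $O_p(n^{-3/2})$ and the same risk up to $O(n^{-2})$. The results above then cannot tell stacking apart from the worst possible weights (Remark \ref{rem:vacuous}). Whether stacking does as well as the best prior has to be decided at order $n^{-2}$, where the question splits in two. One may ask if the estimated \textit{weights} are nearly optimal, or if the resulting \textit{predictions} are. Working with fixed dimension, fixed smooth priors and the regularity conditions of Section \ref{sec:optimality}, this paper

\begin{enumerate}
\item Proves that the excess risk of Bayesian stacking is $O(n^{-7/4})$, and that the exponent is sharp, already for two centered normal priors in linear regression.

\item Proves that the two oracle properties can be incompatible for every weighting rule. For i.i.d.\ data from a correct model, it characterizes when this happens. For two crossing priors it finds the trade-off up to constants. Bayesian stacking sits at one end: it estimates the weights at the best possible rate, and every rule that does so pays $n^{-7/4}$.

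\item Draws the consequences for the models of \cite{Zulj2024}. With two normal priors in a correct linear model, the worst-case excess risk of selection exceeds that of stacking by a factor of order at least $n^{1/4}$. Even so, stacking two minimax posterior means can destroy minimaxity. In logistic regression with squared error, under nondegeneracy conditions, stacking finds the exact oracle if the model is wrong, and chooses between two priors by a fair coin in the limit if it is right.
\end{enumerate}

The closest earlier result is due to \cite{Watanabe2018}. He expands the cross-validation loss of a single Bayesian predictive density to order $n^{-2}$ as a function of the prior, and shows that its minimizer asymptotically minimizes the average generalization loss, but not the random one. Lemma \ref{lem:cv} is a version of his expansion for stacks. Second-order risks of fixed priors are given by \cite{Hartigan1998} and \cite{Komaki2006}. What is added here is the risk of using the estimated weights. That cost is a covariance in the sense of \cite{Stein1981} and \cite{TibshiraniRosset2019}, and for selection it corresponds to the surface term of \cite{MikkelsenHansen2018}. The trade-off resembles the conflict between consistent selection and bounded risk \citep{Yang2005, LeebPotscher2008}, although no model is to be identified here and the optimal average varies continuously with the parameter.

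Section \ref{sec:prelim} defines the procedures and the two kinds of regret. Section \ref{sec:optimality} states the theorems, Section \ref{sec:examples} works through two examples, and Section \ref{sec:conclusions} concludes. Proofs are collected in the appendices.

\section{Notation and Preliminaries} \label{sec:prelim}

Let $z_i=(\bx_i,y_i)$, $i=1,\ldots,n$, be independent. Denote the average of their distributions by $P$ and their empirical distribution by $\Pn$. This covers both i.i.d.\ sampling and fixed designs. All candidates use the working density $e^{-\ell(z,\bb)}$ for $y$ given $\bx$, with $\bb\in\mathbb R^p$. Candidate $k$ has prior density $\pi_k=e^{f_k}$, $k=1,\ldots,K$. Neither $p$, $K$ nor the priors depend on $n$. The weights range over the unit simplex $\cW$, whose vertices are $\bw_1^0,\ldots,\bw_K^0$. The coordinate vectors of $\mathbb R^p$ are $\bs e_j$, and $\|\bs u\|_{\bs A}^2=\bs u^T\bs A\bs u$.

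\subsection{Compromise estimation}

Two kinds of compromise are treated together. Each is judged by a score $\cS_{\bw}(z)$ at a new observation $z$.

\begin{itemize}
\item \textit{Stacking of means.} Here $\ell(z,\bb)=(y-\bx^T\bb)^2/2$, the posterior mean of candidate $k$ is $\hat\bb_k$, and
$\cS_{\bw}(z)=(y-\sum_k w_k\bx^T\hat\bb_k)^2$. This is the linear estimator of \cite{Zulj2024}, with the working variance scaled to one.

\item \textit{Stacking of densities.} Here $\ell$ is general, $p_k(z)$ is the posterior expectation of $e^{-\ell(z,\bb)}$ under candidate $k$, and
$\cS_{\bw}(z)=-2\log\sum_k w_kp_k(z)$. This is the method of \cite{Yao2018}.
\end{itemize}

\subsection{Bayesian stacking}

Let $\cS_{\bw}^{-i}$ be the score computed without observation $i$, and put $\CV(\bw)=n^{-1}\sum_i\cS^{-i}_{\bw}(z_i)$. For $0\le\eta\le1$, let
\begin{align}
\hat\bw_\eta\in\operatorname*{argmin}_{\bw\in\cW}\left\{\CV(\bw)+\eta n^{-2}\|\bw\|^2\right\}.
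\end{align}
Ordinary Bayesian stacking is $\wBS=\hat\bw_0$. Model selection, $\wMS$, minimizes $\CV$ over the vertices. Bayesian model averaging (BMA) uses weights proportional to the marginal likelihoods. On samples where a criterion is undefined, the weights may be set arbitrarily. A \textit{weighting rule} is any measurable map from the sample to $\cW$.

\subsection{Two kinds of regret}

Define the loss $L(\bw)=\int\cS_{\bw}\,dP$ and, for nonrandom $\bw$, the risk $R(\bw)=\E L(\bw)$. For stacking of means on a fixed design, $nL(\bw)$ is the in-sample loss of \cite{Zulj2024} plus a constant. The \textit{weight regret} and the \textit{prediction regret} of a rule are
\begin{align}
\Dw(\hat\bw)=\E R(\hat\bw)-\inf_{\bw\in\cW}R(\bw),
\qquad
\Dp(\hat\bw)=\E L(\hat\bw)-\inf_{\bw\in\cW}R(\bw).
\end{align}
The first inserts the estimated weights into the risk function, as in the risk form of the oracle property of \cite{HansenRacine2012}. It is what would be lost if the weights were applied to candidates fitted on a fresh sample. The second is the excess risk of the predictions actually made, and may be negative.

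\section{Asymptotic optimality} \label{sec:optimality}

For a distribution $Q$, let $\ell_Q(\bb)=\int\ell(z,\bb)\,dQ$, with minimizer $\bb(Q)$. With all derivatives taken at $\bb(Q)$, put
\begin{gather*}
\bs s(z)=\nabla\ell(z,\bb),\qquad \bH=\nabla^2\ell_Q,\qquad \bs J=\int\bs s\bs s^T dQ,\qquad \bs\Sigma=\bH^{-1}\bs J\bH^{-1},\\
\bg_k=\nabla f_k,\qquad \bh_k=\bH^{-1}\bg_k,\qquad \bg_{\bw}=\sum_kw_k\bg_k,\qquad \bh_{\bw}=\sum_kw_k\bh_k .
\end{gather*}
Fix $\rho>0$ and let $\mathbb B=\{\|\bb\|\le\rho+2\}$.

\begin{assumption} \label{ass:1}
The function $\ell(z,\cdot)$ is nonnegative, convex and infinitely differentiable. Each $f_k$ is infinitely differentiable and each $\pi_k$ is a probability density. For stacking of means, bounded improper densities are also allowed.
\end{assumption}

\begin{assumption} \label{ass:2}
The envelope $F(z)=1+\max_{|\alpha|\le12}\sup_{\bb\in\mathbb B}|\partial^\alpha\ell(z,\bb)|$ satisfies $\int F^jdP\le M_j<\infty$ for every $j\ge1$.
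\end{assumption}

\begin{assumption} \label{ass:3}
The minimizer $\bb(P)$ exists and has norm at most $\rho$. The eigenvalues of $\bH(P)$ and $\bs J(P)$ are at least $c_0>0$.
\end{assumption}

\begin{assumption} \label{ass:4}
For stacking of means, $\E\|\hat\bb_k\|^4\le n^{M_0}$ for each $k$ and all large $n$.
\end{assumption}

\noindent In linear and logistic regression, Assumption \ref{ass:2} asks only that $\bx$ and $y$ have moments of all orders. Assumption \ref{ass:4} then holds for normal priors, since $\|\hat\bb_k\|\le C(1+\|\sum_iy_i\bx_i\|)$. The model need not be correct, and $P$ may depend on $n$. All bounds hold for large $n$. The constants in upper bounds depend only on $p$, the priors and the constants in the assumptions.

The behavior of stacking is governed by a convex quadratic function of the weights. Let $(\bs M,\bs B)$ equal $(\bH^{-1},\bs\Sigma)$ for stacking of means and $(\bs\Sigma,(\bs\Sigma+\bH^{-1})/2)$ for stacking of densities. Define
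\begin{align}
v_k(Q)&=\|\bg_k\|^2_{\bH^{-1}}+2\tr(\bs B\nabla^2f_k)+\bs r^T\bg_k, \label{eq:v}\\
V(\bw,Q)&=\sum_kw_kv_k-\sum_kw_k\|\bg_k-\bg_{\bw}\|_{\bs M}^2
=\sum_kw_k\left(v_k-\|\bg_k\|_{\bs M}^2\right)+\|\bg_{\bw}\|_{\bs M}^2. \label{eq:V}
\end{align}
The vector $\bs r(Q)$, given in \eqref{eq:r}, does not depend on the priors. For stacking of means it vanishes when the regression function under $Q$ is linear. Appendix \ref{app:lemmas} shows that, up to terms free of $\bw$, $V(\bw,\Pn)$ approximates $n^2\CV(\bw)$, and that $V(\bw,P)$ approximates $n^2R(\bw)$ for i.i.d.\ data.

\subsection{General models}

\begin{theorem} \label{thm:upper}
Suppose Assumptions \ref{ass:1}--\ref{ass:4} hold, and let $\bar\eta=\max\{\eta,n^{-1/2}\}$.
\begin{enumerate}[label=(\alph*)]
\item Every weighting rule has $|\Dp|\le Cn^{-3/2}$. Nonrandom weights and BMA have $|\Dp|\le Cn^{-2}$.
\item Penalized stacking has $|\Dp(\hat\bw_\eta)|\le C\bar\eta^{-1/2}n^{-2}$ and, for i.i.d.\ data, $\Dw(\hat\bw_\eta)\le C\bar\eta\, n^{-2}$. In particular,
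\begin{align*}
|\Dp(\wBS)|\le Cn^{-7/4},\qquad\text{and for i.i.d.\ data}\qquad \Dw(\wBS)\le Cn^{-5/2}.
\end{align*}
\item If $K=2$ and $f_2-f_1$ has a definite Hessian at each of its critical points, then $|\Dp(\wBS)|\le Cn^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

Thus, for i.i.d.\ data the stacking weights have a nontrivial oracle property, since their regret is $o(n^{-2})$. The bound on the prediction regret, however, is larger than the risk difference between any two candidates. The next theorem shows that this is not a weakness of the proof.

By a \textit{correct model} is meant the following. The $\bx_i$ are independent with a fixed average distribution $G$, and $y_i$ given $\bx_i$ has density $e^{-\ell(z,\bb)}$. The parameter ranges over an open ball $U\subset\{\|\bb\|\le\rho\}$, on which Assumptions \ref{ass:1}--\ref{ass:4} hold with common constants. The average distribution of the data is written $P_{\bb}$. For a fixed design, $n$ runs through the values at which the empirical distribution of the design can equal $G$. For $K=2$, put
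\begin{align*}
\bs d(\bb)=\nabla(f_2-f_1)(\bb),\qquad q(\bb)=v_2(P_{\bb})-v_1(P_{\bb}).
\end{align*}
The priors are said to \textit{cross} at $\bb_0\in U$ if, with $\bD=\nabla^2(f_2-f_1)$, $\bs\gamma=\nabla q$ and $\bH$ evaluated at $\bb_0$,
\begin{align} \label{eq:cross}
\bs d(\bb_0)=\bs 0,\qquad \tr(\bH^{-1}\bD)=0,\qquad \bs\gamma\text{ and }\bD\bH^{-1}\bs\gamma\text{ are linearly independent}.
\end{align}
In words, the ratio of the priors has a saddle point at which the candidates are tied. The last condition is one of nondegeneracy.

\begin{theorem} \label{thm:tradeoff}
Consider a correct model and $K=2$ priors that cross at a point of $U$. There are constants $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\alph*)]
\item $cn^{-7/4}\le\sup_{\bb\in U}\Dp(\wBS)\le Cn^{-7/4}$.
\item If the data are i.i.d., $\hat\bw$ is any weighting rule, and $\eta_n=n^2\sup_{\bb\in U}\Dw(\hat\bw)$, then
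\begin{align} \label{eq:tradeoff}
\eta_n\ge cn^{-1/2}\qquad\text{and}\qquad n^2\sup_{\bb\in U}\Dp(\hat\bw)\ge c\,\eta_n^{-1/2}-C.
\end{align}
\end{enumerate}
Moreover, in every correct model with $p\ge3$, and for every nonzero $\bb_0\in U$, there are two centered normal priors that cross at $\bb_0$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

By part (a) and Theorem \ref{thm:upper}(a), there are parameter values at which stacking is worse by order $n^{-7/4}$ than both candidates, every fixed average and BMA. By part (b), no rule has both $\Dw=o(n^{-2})$ and $\Dp\le Cn^{-2}$ uniformly on $U$. Theorem \ref{thm:upper}(b) shows that penalized stacking attains the orders in \eqref{eq:tradeoff} as $\eta$ runs from $n^{-1/2}$ to a small constant.

For any number of priors, there is an exact criterion for this conflict. All minimizers $\bw$ of $V(\cdot,P_{\bb})$ give the same vector $\bh_{\bw}$, denoted by $\bh^*(\bb)$. The best average moves the estimate by $\bh^*/n$, relative to a flat prior.

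\begin{theorem} \label{thm:criterion}
For i.i.d.\ data from a correct model and any $K$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a sequence of weighting rules, possibly depending on $G$, such that on each compact subset of $U$, $n^2\sup\Dw\to0$ and $\limsup n^2\sup\Dp<\infty$.
\item The divergence of $\bh^*$, in the sense of distributions, is locally bounded above on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

The unfavorable parameter values in Theorem \ref{thm:tradeoff} move with $n$. At a fixed nondegenerate distribution, the regret has an explicit limit. Call a minimizer $\bw^*$ of $V(\cdot,P)$ \textit{regular} if the $\bg_k$ with $w_k^*>0$ are affinely independent, and $\partial V/\partial w_j>\partial V/\partial w_k$ at $\bw^*$ whenever $w_j^*=0<w_k^*$. The minimizer $\bw^*(Q)$ is then unique and smooth for $Q$ near $P$. Let $\dot w_k^*(z)$ be the influence function of its $k$th coordinate.

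\begin{theorem} \label{thm:pointwise}
Suppose the data are i.i.d.\ from a fixed $P$, Assumptions \ref{ass:1}--\ref{ass:4} hold, and $\bw^*$ is regular. Then $\wBS\to\bw^*$ in probability, and
\begin{align*}
n^2\Dp(\wBS)\longrightarrow-2\sum_k\bh_k^T\int\bs s\,\dot w_k^*\,dP .
\end{align*}
In a correct model the limit equals $2\sum_k\bh_k^T\nabla_{\bb}\,w_k^*(P_{\bb})$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\begin{remark} \label{rem:vacuous}
By \eqref{eq:loss}, $\sup_{\bw}L-\inf_{\bw}L=O_p(n^{-3/2})$. Hence the ratio form of the oracle property holds for \textit{every} weighting rule, as soon as the loss in its denominator is of larger order than $n^{-3/2}$. This concerns fixed priors only. Priors that tighten with $n$, such as the $g$ prior with constant $g$, are covered by \cite{Zulj2024} but not by this paper.
\end{remark}

\subsection{Linear models}

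Consider stacking of means when $y_i=\bx_i^T\bb+\varepsilon_i$, with standard normal errors independent of the covariates.

\begin{theorem} \label{thm:linear}
Let the $\bx_i$ be i.i.d., with moments of all orders and nonsingular $\bH=\E\bx\bx^T$. Let $U$ be a sufficiently large ball centered at the origin.
\begin{enumerate}[label=(\alph*)]
\item If the priors are proper, not all equal, and satisfy Assumptions \ref{ass:1} and \ref{ass:4} locally uniformly in $\bb$, then every estimator $\tilde\bb$ has
$\sup_{\bb\in U}\{\E\|\tilde\bb-\bb\|_{\bH}^2-\min_k\E\|\hat\bb_k-\bb\|_{\bH}^2\}\ge cn^{-2}$.
\end{enumerate}
For two distinct priors $\mathcal N(\bs m_1,\bs S_1)$ and $\mathcal N(\bs m_2,\bs S_2)$, the following also hold.
\begin{enumerate}[label=(\alph*), start=2]
\item $\sup_{\bb\in U}\Dp(\wMS)\asymp n^{-3/2}$.
\item If $\bs S_1-\bs S_2$ is definite, then $\sup_{\bb\in U}\Dp(\wBS)\asymp n^{-2}$.
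\item If $\bs S_1-\bs S_2$ is nonsingular and indefinite, $\bs m_1\ne\bs m_2$ and $p\ge3$, then there is a normal covariate distribution for which $\sup_{\bb\in U}\Dp(\wBS)\asymp n^{-7/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:models}.
\end{proof}

Part (a) is a form of second-order admissibility, proved by the method of \cite{Levit1980} and \cite{Bickel1981}. It shows that no estimator matches the best prior uniformly to $o(n^{-2})$. Part (b), together with Theorem \ref{thm:upper}, gives a worst-case sense in which stacking improves on selection. Part (d) shows that the order $n^{-7/4}$ occurs for an open set of pairs of priors.

\cite{George1986} shows that BMA over superharmonic priors is minimax. Stacking lacks this property.

\begin{theorem} \label{thm:minimax}
Let $p\ge3$, and let the design contain each row $\sqrt p\,\bs e_j^T$ equally often. There are two fixed improper priors such that both posterior means, all their fixed averages and BMA have mean squared error at most $p/n$ for every $\bb$, while Bayesian stacking has maximum mean squared error at least $p/n+cn^{-7/4}$ for all large $n$.
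\end{theorem}

\begin{proof}
See Appendix \ref{app:models}.
\end{proof}

\subsection{Logistic models}

Theorems \ref{thm:upper}--\ref{thm:pointwise} apply to stacking of densities in logistic regression, with normal or $\mathcal T$ priors. \cite{Zulj2024} instead use the score
\begin{align} \label{eq:brier}
\cS_{\bw}(z)=\Big\{y-\sum_kw_k\expit(\bx^T\hat\bb_k)\Big\}^2,
\end{align}
where $\hat\bb_k$ may be set to zero if the posterior mean does not exist. The likelihood fit does not minimize this score, and that changes the behavior of the weights. Let $\mu=\expit\{\bx^T\bb(P)\}$, $\nu=\mu(1-\mu)$ and $\bs\tau=2\int(\mu-y)\nu\bx\,dP$.

\begin{theorem} \label{thm:logistic}
Let the data be i.i.d.\ from a fixed $P$, let the logistic likelihood satisfy Assumptions \ref{ass:1}--\ref{ass:3}, and define $\wBS$ and $L$ using \eqref{eq:brier}. Let $\tilde\bw$ minimize $L$ over $\cW$.
\begin{enumerate}[label=(\alph*)]
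\item If $\bs\tau^T\bh_k$ has a unique minimizer $k^*$, then $\wBS=\tilde\bw=\bw^0_{k^*}$ with probability tending to one.
\item Suppose $\E(y|\bx)=\mu$, $K=2$, and $\nu\bx^T(\bh_2-\bh_1)$ is not almost surely a linear function of $\bx$. Then $\wBS$ and $\tilde\bw$ are vertices with probability tending to one, and they converge jointly to two independent, uniformly distributed vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:models}.
\end{proof}

\begin{remark}
In part (a), the oracle ratio is exactly one with high probability. For $K\ge2$ the hypothesis requires misspecification, since $\bs\tau=\bs0$ when the model is correct.
\end{remark}

\section{Worked examples} \label{sec:examples}

Both examples concern stacking of means with $\bH=\bs I$. They are exact calculations, and no simulations are reported.

\subsection{Ordered priors}

Take a correct linear model, i.i.d.\ data and the ridge priors $\mathcal N(\bs0,\alpha_k^{-1}\bs I)$, with $\alpha_1<\alpha_2$. Writing $\alpha=w_1\alpha_1+w_2\alpha_2$ gives $V=\alpha^2\|\bb\|^2-2p\alpha$. Suppose the minimizer $\alpha^*=p/\|\bb\|^2$ lies in $(\alpha_1,\alpha_2)$. Then Theorem \ref{thm:pointwise} and \eqref{eq:riskV} give
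\begin{align*}
n^2\Dp(\wBS)\to-2\bb^T\nabla\alpha^*=4\alpha^*,\qquad n^2\Dp(\bw_k^0)\to p(\alpha_k-\alpha^*)^2/\alpha^*.
\end{align*}
So stacking eventually beats candidate $k$ if $|\alpha_k/\alpha^*-1|>2/\sqrt p$, and loses to it if the inequality is reversed. It beats both candidates when the priors are well separated around $\alpha^*$, and loses to both when they are close.

\subsection{Crossing priors}

Let $p=3$, and take centered normal priors with precision matrices
\begin{align*}
\bs S_1^{-1}=\begin{pmatrix}2&1&1\\1&2&0\\1&0&2\end{pmatrix},\qquad
\bs S_2^{-1}=\begin{pmatrix}2&-1&1\\-1&2&0\\1&0&2\end{pmatrix}.
\end{align*}
Then $f_2-f_1=2\beta_1\beta_2$ and $q=-4\beta_2(4\beta_1+\beta_3)$. At $\bb_0=\bs e_3$ one finds $\bs\gamma=-4\bs e_2$ and $\bD\bs\gamma=-8\bs e_1$, so the priors cross.

The exponent can be read off at $\bb=(t,0,1)^T$, for small $t>0$. Cross-validation tends to favor the second candidate when $\beta_2$ is overestimated, and that candidate raises the estimate of $\beta_2$ by a further $2t/n$. The weights thus amplify an error of size $n^{-1/2}$, at a cost of order $tn^{-3/2}$. The curvature of $V$, of order $t^2$, damps the effect only when $t^2$ exceeds $n^{-1/2}$. The worst case is $t\asymp n^{-1/4}$, with cost $n^{-7/4}$.

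The same order occurs under misspecification. Let the design contain each row $\sqrt3\,\bs e_j^T$ equally often, and add to $y_i$ a nonrandom term $\pm1$, balanced at each design point. This example satisfies the assumptions of Theorem 3.1 of \cite{Zulj2024}. Now $\bs\Sigma=2\bs I$, but $q$ is unchanged because $\tr\bD=0$ and $\bs r=\bs0$. Also $\bb(P_{\bb})=\bb$, and $-\sum_i\bs s(z_i)=\sum_i\varepsilon_i\bx_i$ is still the likelihood score of the sample. The proof of Theorem \ref{thm:tradeoff}(a) therefore applies without change.

\section{Conclusions} \label{sec:conclusions}

For candidates that differ only in fixed priors, this paper determines the worst-case order of the risk that Bayesian stacking adds to the best fixed average. Under the stated conditions the order is $n^{-7/4}$, which lies between the $n^{-3/2}$ of selection and the $n^{-2}$ of fixed weights. Near a crossing of two priors in a correct model, accurate weights and accurate predictions are competing goals for every rule, and a quadratic penalty on the weights moves along the optimal trade-off.

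These effects are small next to the estimation error of order $n^{-1}$, but they are at least as large as anything the choice of a fixed prior can gain. The results do not cover growing dimension, priors that depend on $n$, or candidates with different likelihoods.

\appendix

\section{Statements and proofs of the lemmas} \label{app:lemmas}

Let $\chi(z,\bb)$ list the partial derivatives of $\ell(z,\cdot)$ of order at most eight, together with all products of two derivatives of order at most two. For a signed measure $\xi$, let $\|\xi\|_*$ be the $C^3(\mathbb B)$ norm of $\int\chi(z,\cdot)\,d\xi$. A point mass has $\|\delta_z\|_*\le CF(z)^2$.

Let $\mathcal Q$ be the convex set of distributions with $\int F^2dQ<\infty$ and $\|Q-P\|_*<\epsilon_0$, for a small constant $\epsilon_0$. For $Q\in\mathcal Q$, the eigenvalues of $\nabla^2\ell_Q$ are at least $c_0/2$ on a ball of fixed radius around $\bb(P)$, and $\|\nabla\ell_Q(\bb(P))\|\le C\epsilon_0$. By convexity, $\bb(Q)$ is unique, lies within $C\epsilon_0$ of $\bb(P)$, and satisfies
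\begin{align} \label{eq:growth}
\ell_Q(\bb(Q)+\bs u)-\ell_Q(\bb(Q))\ge c\min\{\|\bs u\|^2,\|\bs u\|\},\qquad\bs u\in\mathbb R^p .
\end{align}
Call a functional \textit{smooth} if it is an infinitely differentiable function of
$T(Q)=(\bb(Q),\int\chi(z,\bb(Q))\,dQ)$ on the set where $\bH$ is positive definite. The values $T(Q)$, $Q\in\mathcal Q$, lie in a fixed compact part of that set. Write $\dot\Psi(z)$ and $\ddot\Psi(z)$ for the first two derivatives of $t\mapsto\Psi(Q+t(\delta_z-Q))$ at zero. For a matrix $\bs A$, let $\nabla^3\ell_Q[\bs A]$ be the vector with entries $\sum_{j,l}A_{jl}\,\partial_{ijl}\ell_Q$. The vector in \eqref{eq:v} is
\begin{align} \label{eq:r}
\bs r=\begin{cases}
4\bH^{-1}\int\bx\bx^T\bH^{-1}\bs s\,dQ & \text{for means},\\[2pt]
\bH^{-1}\left\{2\int\nabla^2\ell\,\bH^{-1}\bs s\,dQ-\nabla^3\ell_Q[\bs\Sigma+\bH^{-1}]\right\} & \text{for densities}.
\end{cases}
\end{align}
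The coefficients of $V(\cdot,Q)$ are therefore smooth. Finally, put
\begin{align*}
\epsilon_n=\|\Pn-P\|_*,\qquad \Omega_n=\Big\{\epsilon_n\le n^{-1/3},\ \max_iF(z_i)\le n^{1/100}\Big\}.
\end{align*}

\begin{lemma} \label{lem:smooth}
Under Assumptions \ref{ass:1}--\ref{ass:3}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item For smooth $\Psi$, $Q,Q'\in\mathcal Q$ and $j\le3$, the $j$th derivative of $\Psi(Q+t(Q'-Q))$ is $O(\|Q'-Q\|_*^j)$ on $[0,1]$. The first derivative at zero is $\int\dot\Psi\,dQ'$, and $\int\dot\Psi\,dQ=0$. Moreover,
\begin{align} \label{eq:betadot}
\dot\bb=-\bH^{-1}\bs s,\qquad \int\ddot\bb\,dQ=\bH^{-1}\Big\{2\int\nabla^2\ell\,\bH^{-1}\bs s\,dQ-\nabla^3\ell_Q[\bs\Sigma]\Big\}.
\end{align}
\item For every $j\ge1$, $\E\epsilon_n^j=O(n^{-j/2})$ and $\Pr(\Omega_n^c)=O(n^{-j})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Q_t=Q+t(Q'-Q)$. The implicit function theorem applies to $\nabla\ell_{Q_t}(\bb_t)=\bs0$, with uniformly bounded inverse Hessian. Each differentiation in $t$ produces either a derivative of $\bb_t$ or an integral against $Q'-Q$. By induction, the $j$th derivatives of $\bb_t$ and $T(Q_t)$ are $O(\|Q'-Q\|_*^j)$, and the first derivatives are linear in $Q'-Q$. The chain rule transfers this to $\Psi$. For $Q'=\delta_z$, two differentiations give
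\begin{align*}
\bH\dot\bb+\bs s=\bs0,\qquad \bH\ddot\bb+\nabla^3\ell_Q[\dot\bb\dot\bb^T]+2(\nabla^2\ell-\bH)\dot\bb=\bs0,
\end{align*}
and \eqref{eq:betadot} follows.

(b) For $j>\max(p,2)$, Sobolev's inequality gives
\begin{align*}
\epsilon_n^j\le C\sum_{|\alpha|\le4}\int_{\mathbb B}\Big\|\int\partial^\alpha\chi\,d(\Pn-P)\Big\|^jd\bb .
\end{align*}
By the Marcinkiewicz--Zygmund inequality, each integrand has expectation at most $Cn^{-j/2}\int F^{2j}dP$. Markov's inequality and a union bound give the second claim.
\end{proof}

The next lemma is Laplace's method \citep{TierneyKadane1986}, in the uniform form needed here.

\begin{lemma} \label{lem:laplace}
Suppose Assumptions \ref{ass:1}--\ref{ass:3} hold, and let $Q\in\mathcal Q$ be the empirical distribution of $m$ observations. Put $\Phi_k(m,Q)=\log(\int\pi_ke^{-m\ell_Q}/\int e^{-m\ell_Q})$ and $\bh_0=-\frac12\bH^{-1}\nabla^3\ell_Q[\bH^{-1}]$. Uniformly in $Q$,
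\begin{align*}
\Phi_k(m,Q)&=f_k(\bb(Q))+m^{-1}c_k+m^{-2}c_k'+O(m^{-3}),\\
\hat\bb_k&=\bb(Q)+m^{-1}(\bh_0+\bh_k)+m^{-2}\bs b_k+O(m^{-3}),
\end{align*}
where $c_k'$ and $\bs b_k$ are smooth functionals, and $2c_k=\|\bg_k\|^2_{\bH^{-1}}+\tr(\bH^{-1}\nabla^2f_k)+2\bh_0^T\bg_k$.
\end{lemma}

\begin{proof}
Let $\varphi$ be one of $1$, $\pi_k$ and $\beta_j\pi_k$, and substitute $\bb=\bb(Q)+\bs u/\sqrt m$ in $\int\varphi e^{-m\ell_Q}$. Divide by $(2\pi/m)^{p/2}|\bH|^{-1/2}e^{-m\ell_Q(\bb(Q))}$. By \eqref{eq:growth}, and since $\pi_k$ is locally bounded and either integrable or bounded, the region $\|\bs u\|>\log m$ contributes less than any power of $1/m$.

On the remaining region, expand in powers of $m^{-1/2}$ with remainder of order $m^{-3}$. This uses eight derivatives of $\ell_Q$, all uniformly bounded. The odd powers have coefficients that are odd in $\bs u$, and integrate to zero. The result is
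$\varphi+m^{-1}I_1(\varphi)+m^{-2}I_2(\varphi)+O(m^{-3})$, where $I_1$ and $I_2$ are polynomials in $\bH^{-1}$ and in the derivatives of $\varphi$ and $\ell_Q$ at $\bb(Q)$. The second and fourth normal moments give
\begin{align*}
I_1(\varphi)=\varphi I_1(1)+\tfrac12\tr(\bH^{-1}\nabla^2\varphi)+\bh_0^T\nabla\varphi .
\end{align*}
Taking ratios, and a logarithm, proves both expansions.
\end{proof}

\begin{lemma} \label{lem:cv}
Under Assumptions \ref{ass:1}--\ref{ass:3}, on $\Omega_n$ the function $n^2\CV(\bw)-V(\bw,\Pn)$ is Lipschitz on $\cW$ with constant $O(n^{-3/4})$.
\end{lemma}

\begin{proof}
Functionals are evaluated at $\Pn$. The symbol $\tilde O(a)$ means $O(a\max_iF(z_i)^{25})$, which is $O(an^{1/4})$ on $\Omega_n$. Deleting observation $i$ gives $\mathbb P_{-i}=\Pn-(\delta_{z_i}-\Pn)/(n-1)\in\mathcal Q$. Write $\cS_{\bw}=\sum_kw_k\cS_k-A_{\bw}$, where $\cS_k$ is the score of candidate $k$, and put $\bs s_i=\bs s(z_i)$. The two parts of $\cS_{\bw}$ will produce the two sums in the first form of \eqref{eq:V}.

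\textit{Densities.} A predictive density is a ratio of marginal likelihoods. So $\cS_k^{-i}(z_i)$ equals $2\lambda_{ki}$ plus a term free of $k$, where $\lambda_{ki}=\Phi_k(n-1,\mathbb P_{-i})-\Phi_k(n,\Pn)$. With $\Psi_k=f_k\circ\bb$, Lemmas \ref{lem:smooth} and \ref{lem:laplace} give
\begin{align*}
\lambda_{ki}=-\frac{\dot\Psi_k(z_i)}{n-1}+\frac{\frac12\ddot\Psi_k(z_i)+c_k-\dot c_k(z_i)}{n^2}+\tilde O(n^{-3}).
\end{align*}
The first derivatives average to zero over $i$, and $\ddot\Psi_k=\dot\bb^T\nabla^2f_k\dot\bb+\bg_k^T\ddot\bb$. By \eqref{eq:betadot} and \eqref{eq:r}, the average of $2\lambda_{ki}$ is $n^{-2}v_k+\tilde O(n^{-3})$.

Next, $A_{\bw}=2\sum_kw_k\lambda_{ki}+2\log\sum_kw_ke^{-\lambda_{ki}}$ is jointly smooth in $\bw$ and the $\lambda_{ki}$. By Taylor's theorem it equals $\sum_kw_k\lambda_{ki}^2-(\sum_kw_k\lambda_{ki})^2$, up to a function of $\bw$ with Lipschitz constant $O(\max_k|\lambda_{ki}|^3)$. Since $\lambda_{ki}=n^{-1}\bs s_i^T\bh_k+O(n^{-2}F(z_i)^4)$, the average of $A_{\bw}$ is $n^{-2}\sum_kw_k\|\bg_k-\bg_{\bw}\|_{\bs\Sigma}^2$, up to a function with Lipschitz constant $\tilde O(n^{-3})$.

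\textit{Means.} Now $\bh_0=\bs0$. Let $\bs d_{ki}$ be the $k$th posterior mean without observation $i$, minus $\bb(\mathbb P_{-i})$. The same lemmas give
\begin{align*}
\bs d_{ki}&=n^{-1}\bh_k+n^{-2}\{\bh_k+\bs b_k-\dot\bh_k(z_i)\}+O(n^{-3}F(z_i)^4),\\
\nabla\ell(z_i,\bb(\mathbb P_{-i}))&=\bs s_i+n^{-1}\bx_i\bx_i^T\bH^{-1}\bs s_i+O(n^{-2}F(z_i)^5),
\end{align*}
where $\dot\bh_k=-\bH^{-1}(\bx\bx^T-\bH)\bh_k-\bH^{-1}\nabla^2f_k\bH^{-1}\bs s$. Up to a term free of $k$,
\begin{align*}
\cS_k^{-i}(z_i)=2\bs d_{ki}^T\nabla\ell(z_i,\bb(\mathbb P_{-i}))+(\bx_i^T\bs d_{ki})^2 .
\end{align*}
Since $\sum_i\bs s_i=\bs0$, the average of the right side is
\begin{align*}
n^{-2}\Big\{-2\int\bs s^T\dot\bh_k\,d\Pn+2\bh_k^T\int\bx\bx^T\bH^{-1}\bs s\,d\Pn+\|\bh_k\|_{\bH}^2\Big\}+\tilde O(n^{-3})=n^{-2}v_k+\tilde O(n^{-3}).
\end{align*}
Finally, $A_{\bw}=\sum_kw_k(\bx_i^T\bs d_{ki})^2-(\sum_kw_k\bx_i^T\bs d_{ki})^2$. Its average is $n^{-2}\sum_kw_k\|\bg_k-\bg_{\bw}\|^2_{\bH^{-1}}$, up to a quadratic with coefficients $\tilde O(n^{-3})$.
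\end{proof}

From here on, functionals without an argument are evaluated at $P$. Put $\bs\psi=-n^{-1}\bH^{-1}\sum_i\bs s(z_i)$. Then $\E\bs\psi=\bs0$ and $\|\bs\psi\|\le C\epsilon_n$. On $\Omega_n$, the maximum likelihood estimator $\hat\bb=\bb(\Pn)$ satisfies $\hat\bb-\bb(P)=\bs\psi+O(\epsilon_n^2)$.

\begin{lemma} \label{lem:risk}
Under Assumptions \ref{ass:1}--\ref{ass:4}, uniformly over weighting rules $\hat\bw$ and nonrandom $\bw,\bw'$,
\begin{align} \label{eq:risk}
n^2\{\E L(\hat\bw)-R(\bw)\}=2n\,\E[\bs\psi^T(\bg_{\hat\bw}-\bg_{\bw})]+O\big(\{\E\|\hat\bw-\bw\|^2\}^{1/2}+n^{-1}\big).
\end{align}
If the data are i.i.d., then also
\begin{align} \label{eq:riskV}
n^2\{R(\bw)-R(\bw')\}=V(\bw,P)-V(\bw',P)+O(n^{-3/4}).
\end{align}
\end{lemma}

\begin{proof}
The scores obey crude bounds. For means, $0\le\cS_{\bw}(z)\le CF(z)(1+\max_k\|\hat\bb_k\|^2)$. For densities, marginal likelihoods are at most one, so
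\begin{align*}
1\ge p_k(z)\ge\exp\Big\{-F(z)-\sum_iF(z_i)\Big\}\int_{\mathbb B}\pi_k,
\end{align*}
and $0\le\cS_{\bw}(z)\le C\{F(z)+\sum_iF(z_i)\}$. By the Cauchy--Schwarz inequality, $\Omega_n^c$ therefore contributes less than any power of $1/n$ to the expectations below. The same is true of the set $\{z:F(z)>n^{1/100}\}$ in integrals against $P$.

The main step is to show that, on $\Omega_n$,
\begin{align} \label{eq:loss}
n^2\{L(\bw')-L(\bw)\}=2n\bs\psi^T(\bg_{\bw'}-\bg_{\bw})+O\big((1+n\epsilon_n^2)\|\bw'-\bw\|+n^{-1}\big).
\end{align}
For means, put $\hat\bb_{\bw}=\sum_kw_k\hat\bb_k$. Then
$L(\bw')-L(\bw)=(\hat\bb_{\bw'}-\hat\bb_{\bw})^T\bH\{\hat\bb_{\bw'}+\hat\bb_{\bw}-2\bb(P)\}$.
The first factor is $n^{-1}\{\bh_{\bw'}-\bh_{\bw}+O((\epsilon_n+n^{-1})\|\bw'-\bw\|)\}$, and the last is $2\bs\psi+O(\epsilon_n^2+n^{-1})$. This gives \eqref{eq:loss}.

For densities, let $F(z)\le n^{1/100}$. Up to a term free of $k$,
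\begin{align*}
\tfrac12\cS_k(z)=\Phi_k(n,\Pn)-\Phi_k\Big(n+1,\frac{n\Pn+\delta_z}{n+1}\Big)=n^{-1}\nabla\ell(z,\hat\bb)^T\bh_k(\Pn)+O(n^{-2}F(z)^4),
\end{align*}
and $A_{\bw}$ has Lipschitz constant $O(n^{-2}F(z)^2)$. Integrate against $P$, using $\nabla\ell_P(\hat\bb)=\bH\bs\psi+O(\epsilon_n^2)$ and $\bh_k(\Pn)=\bh_k+O(\epsilon_n)$. This again gives \eqref{eq:loss}. Setting $\bw'=\hat\bw$ and taking expectations proves \eqref{eq:risk}.

For i.i.d.\ data, $R(\bw)$ is the expectation of $\CV(\bw)$ computed from $n+1$ observations. Apply Lemma \ref{lem:cv} to that sample. By Lemma \ref{lem:smooth}, $V(\bw,\mathbb P_{n+1})$ equals $V(\bw,P)$ plus a centered average plus $O(\epsilon_{n+1}^2)$. Taking expectations proves \eqref{eq:riskV}.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper}--\ref{thm:pointwise}} \label{app:general}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) For nonrandom $\hat\bw$, the expectation in \eqref{eq:risk} vanishes, so $\sup R-\inf R=O(n^{-2})$. Hence, for every rule and every nonrandom $\bw$,
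\begin{align} \label{eq:cov}
n^2\Dp(\hat\bw)=2n\,\E[\bs\psi^T(\bg_{\hat\bw}-\bg_{\bw})]+O(1)=O\big(1+\{n\,\E\|\bg_{\hat\bw}-\bg_{\bw}\|^2\}^{1/2}\big).
\end{align}
This is always $O(\sqrt n)$. By Lemma \ref{lem:laplace}, on $\Omega_n$ the BMA weights are within $O(\epsilon_n+n^{-1})$ of the weights proportional to $\pi_k(\bb(P))$. For them, \eqref{eq:cov} is $O(1)$.

(b) The argument is the usual stability bound under quadratic growth \citep{BonnansShapiro2000}. Let $\bw^\circ$ minimize $V_\eta(\bw)=V(\bw,P)+\eta\|\bw\|^2$. By \eqref{eq:V} and first-order optimality,
\begin{align} \label{eq:quad}
V_\eta(\bw)-V_\eta(\bw^\circ)\ge\|\bg_{\bw}-\bg_{\bw^\circ}\|_{\bs M}^2+\eta\|\bw-\bw^\circ\|^2 .
\end{align}
On $\Omega_n$, Lemmas \ref{lem:smooth} and \ref{lem:cv} show that $n^2\CV-V(\cdot,P)$ has Lipschitz constant at most $\zeta_n=C(\epsilon_n+n^{-3/4})$. Here $\E\zeta_n^2=O(n^{-1})$. By the definition of $\hat\bw_\eta$,
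\begin{align} \label{eq:basic}
V_\eta(\hat\bw_\eta)-V_\eta(\bw^\circ)\le\zeta_n\|\hat\bw_\eta-\bw^\circ\| .
\end{align}
Together these give $\|\bg_{\hat\bw_\eta}-\bg_{\bw^\circ}\|^2_{\bs M}\le\min\{\sqrt2\zeta_n,\zeta_n^2/(4\eta)\}$. The eigenvalues of $\bs M$ are bounded below, so $\E\|\bg_{\hat\bw_\eta}-\bg_{\bw^\circ}\|^2\le C/(n\bar\eta)$, and \eqref{eq:cov} bounds $\Dp$. Inequality \eqref{eq:basic} also gives
\begin{align} \label{eq:plug}
\E V(\hat\bw_\eta,P)-\min_{\bw}V(\bw,P)\le C\bar\eta,
\end{align}
which bounds $\Dw$ by \eqref{eq:riskV}.

(c) For $K=2$, put $q=v_2-v_1$, $\bs d=\bg_2-\bg_1$ and $\kappa=\|\bs d\|_{\bs M}^2$. Then
\begin{align} \label{eq:two}
V=v_1+qw_2-\kappa w_2(1-w_2),\qquad q-\kappa\le dV/dw_2\le q+\kappa .
\end{align}
If $\bs d$ is small, compactness places $\bb(P)$ near a critical point of $f_2-f_1$. Then $q=2\tr\{\bs B\nabla^2(f_2-f_1)\}+O(\|\bs d\|)$ is bounded away from zero, because the Hessian is definite and the eigenvalues of $\bs B$ are bounded below. So there is $c>0$ such that either $\kappa\ge c$ or $|q|-\kappa\ge c$. In both cases $V(\bw,P)-V(\bw^\circ,P)\ge c(w_2-w_2^\circ)^2$. By \eqref{eq:basic}, $\|\wBS-\bw^\circ\|\le C\zeta_n$ on $\Omega_n$, and \eqref{eq:cov} is $O(1)$.
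\end{proof}

Some facts about correct models are used next. The derivatives of $\chi e^{-\ell}$ of order at most three are bounded by $CF^5e^{-\ell}$, whose integral is bounded on $U$. Fubini's theorem therefore allows two differentiations under the integral sign. It follows that $\bb(P_{\bb})=\bb$, $\bs J=\bH$, $\bs M=\bs B=\bH^{-1}$, and that $T(P_{\bb})$ is twice continuously differentiable. Likewise, $nH\bs\psi=-\sum_i\bs s(z_i)$ is the likelihood score of the sample. So the mean weights $\omega_k(\bb)=\E_{\bb}\hat w_k$ of any rule satisfy $\nabla\omega_k=n\bH\,\E_{\bb}[\bs\psi\hat w_k]$. With \eqref{eq:cov} and the Cauchy--Schwarz inequality, this gives
\begin{align} \label{eq:transport}
n^2\Dp(\hat\bw)=2\sum_k\bh_k^T\nabla\omega_k+O(1),\qquad\|\nabla\omega_k\|\le C\sqrt n,
\end{align}
uniformly over $\bb\in U$ and over rules. For $K=2$ the sum is $\bs a^T\nabla\omega_2$, where $\bs a(\bb)=\bH^{-1}\bs d$.

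\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
Both parts follow from one claim. There are $t_0,\Lambda>0$ such that, if $0<t\le t_0$ and
\begin{align} \label{eq:hyp}
\sup_{\bb\in U}\Big\{\E_{\bb}V(\hat\bw,P_{\bb})-\min_{\bw}V(\bw,P_{\bb})\Big\}\le t^2,
\end{align}
then some point of $U$ has $\|\bs a\|\le Ct$ and $\bs a^T\nabla\omega_2\ge1/(4\Lambda t)$.

To prove the claim, note that \eqref{eq:cross} gives $\bs a(\bb_0)=\bs0$ and $q(\bb_0)=0$. It also provides a vector $\bs u$ with $\bs\gamma^T\bs u=0$ and $\bs\gamma^T\bH^{-1}\bD\bs u=-1$, where the matrices are evaluated at $\bb_0$. Let $\Lambda\ge1$ and $\Lambda t\le1$, and consider the curve
\begin{align*}
\bb'(\sigma)=\bs a(\bb(\sigma)),\qquad\bb(0)=\bb_0+t\bs u,\qquad|\sigma|\le\Lambda t .
\end{align*}
By Gronwall's inequality it stays within $Ct$ of $\bb_0$, and hence in $U$ for small $t$. Along the curve, $\|\bs a\|\le Ct$ and $\kappa\le C_1t^2$. Since $\bs\gamma^T\bs u=0$, also $|q(\bb(0))|\le C_1t^2$. These constants do not depend on $\Lambda$, so one may fix $\Lambda=4C_1+8$. Since $\bb(\sigma)=\bb_0+t\bs u+O(\Lambda t^2)$,
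\begin{align*}
\frac{d}{d\sigma}q(\bb(\sigma))=\{\bs\gamma+O(t)\}^T\{t\bH^{-1}\bD\bs u+O(\Lambda t^2)\}\le-\frac t2
\end{align*}
for all small $t$. Hence $q-\kappa\ge4t^2$ at $\sigma=-\Lambda t$, and $q+\kappa\le-4t^2$ at $\sigma=\Lambda t$. By \eqref{eq:two}, $V-\min V$ is at least $4t^2w_2$ at the first endpoint and at least $4t^2(1-w_2)$ at the second. So \eqref{eq:hyp} forces $\omega_2\le1/4$ at the first and $\omega_2\ge3/4$ at the second. The mean value theorem, applied to $\omega_2(\bb(\sigma))$, proves the claim.

(a) By \eqref{eq:plug}, Bayesian stacking satisfies \eqref{eq:hyp} with $t^2=Cn^{-1/2}$. The claim and \eqref{eq:transport} give the lower bound. The upper bound is Theorem \ref{thm:upper}(b).

(b) By \eqref{eq:riskV}, condition \eqref{eq:hyp} holds with $t^2=\eta_n+Cn^{-3/4}$. Suppose $t\le t_0$. The claim and the gradient bound in \eqref{eq:transport} give $1/(4\Lambda t)\le Ct\sqrt n$, so $t^2\ge cn^{-1/2}$. For large $n$ it follows that $\eta_n\ge t^2/2$, which proves the first inequality. The second follows from $n^2\sup\Dp\ge1/(2\Lambda t)-C$. If $t>t_0$, then $\eta_n\ge t_0^2/2$ for large $n$. Both inequalities then hold, because $n^2\Dp=O(1)$ at $\bb_0$ by \eqref{eq:transport}.

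It remains to construct crossing priors. As $p\ge3$, there are vectors $\bs u_1,\bs u_2$ with $\bs u_j^T\bb_0=0$ that are orthonormal for $\bH^{-1}$. Put $\bD=\bs u_1\bs u_2^T+\bs u_2\bs u_1^T$, so that $\bD\bb_0=\bs0$ and $\tr(\bH^{-1}\bD)=0$. Since $\bb_0^T(\bs u_1+\bH\bb_0)>0$, there is a positive definite $\bs A$ with $\bs A\bb_0=\bs u_1+\bH\bb_0$. For large $\alpha$, take centered normal priors with precision matrices $\alpha\bs A$ and $\alpha\bs A-\bD$. Then $\bs d=\bD\bb$, and \eqref{eq:v} gives
\begin{align} \label{eq:q}
q=2\bs d^T\bH^{-1}\bg_1+\|\bs d\|_{\bH^{-1}}^2+2\tr(\bH^{-1}\bD)+\bs r^T\bs d .
\end{align}
Thus $\bs\gamma=-2\alpha\bD\bH^{-1}\bs A\bb_0+\bs\gamma_0=-2\alpha\bs u_2+\bs\gamma_0$, with $\bs\gamma_0$ free of $\alpha$. Since $\bD\bH^{-1}\bs u_2=\bs u_1$, condition \eqref{eq:cross} holds for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
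By \eqref{eq:quad} with $\eta=0$, $\bh^*$ is well defined and continuous, and $\|\bh_{\bw}-\bh^*\|^2\le C(V-\min V)$. Assume (i), and put $\bar\bh_n=\sum_k\omega_k\bh_k$. By Jensen's inequality and \eqref{eq:riskV}, $\bar\bh_n\to\bh^*$ locally uniformly. By \eqref{eq:transport}, $2\dv\bar\bh_n=n^2\Dp+O(1)$ is locally bounded above, uniformly in large $n$. The bound passes to the limit in the sense of distributions.

Assume (ii). Let $\bw^*(\bb)$ be the minimizer of $V(\cdot,P_{\bb})$ of least norm, extended by a constant outside $U$. It is measurable, being the limit of the continuous penalized minimizers. Let $\varphi_t$ be a standard mollifier of radius $t=n^{-1/8}$, put $\bw^t=\bw^**\varphi_t$, and use the rule $\hat\bw=\bw^t(\hat\bb)$.

Fix a compact subset of $U$. Since $V$ is convex in $\bw$ and Lipschitz in $\bb$, $V(\bw^t(\bb),P_{\bb})-\min V\le Ct$. The first two derivatives of $\bw^t$ are $O(t^{-1})$ and $O(t^{-2})$. So, on $\Omega_n$,
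\begin{align*}
\hat w_k-w_k^t(\bb)=\bs\psi^T\nabla w_k^t+O(t^{-2}\epsilon_n^2).
\end{align*}
By \eqref{eq:riskV}, $n^2\Dw\to0$ uniformly. By \eqref{eq:cov} and $n\E\bs\psi\bs\psi^T=\bH^{-1}$, one has $n^2\Dp=2\sum_k\bh_k^T\nabla w_k^t+O(1)$. Finally,
\begin{align*}
\sum_k\bh_k(\bb)^T\nabla w_k^t(\bb)=\int\sum_kw_k^*(\bb')\,\bh_k(\bb)^T\nabla\varphi_t(\bb-\bb')\,d\bb'=\{(\dv\bh^*)*\varphi_t\}(\bb)+O(1),
\end{align*}
because $\bh_k(\bb)-\bh_k(\bb')=O(t)$ on the domain of integration and $\int\|\nabla\varphi_t\|=O(t^{-1})$. The right side is bounded above by (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pointwise}]
Affine independence makes $V$ strictly convex on the face containing $\bw^*$. Its minimizer on that face is therefore a smooth function $\bw^*(Q)$ of $T(Q)$ near $T(P)$, and the strict derivative inequalities persist. Let $m(\bw)$ be the weight placed outside the face. With all quantities evaluated at $Q$,
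\begin{align*}
V(\bw)-V(\bw^*)\ge c\,m(\bw)+\|\bg_{\bw}-\bg_{\bw^*}\|^2_{\bs M},\qquad
\|\bw-\bw^*\|\le C\{m(\bw)+\|\bg_{\bw}-\bg_{\bw^*}\|\}.
\end{align*}
Hence $V(\bw)-V(\bw^*)\ge c\|\bw-\bw^*\|^2$ on $\cW$. On $\Omega_n$, Lemma \ref{lem:cv} now gives $\|\wBS-\bw^*(\Pn)\|=O(n^{-3/4})$, and Lemma \ref{lem:smooth} gives
\begin{align*}
\wBS-\bw^*(P)=\int\dot\bw^*d\Pn+O(\epsilon_n^2+n^{-3/4}).
\end{align*}
Insert this into \eqref{eq:risk}. The leading term yields the stated limit, and the remainder contributes $O(n^{-1/4})$. By \eqref{eq:riskV}, $R(\bw^*)-\inf R=o(n^{-2})$. In a correct model, differentiation under the integral sign gives $\nabla_{\bb}w_k^*(P_{\bb})=-\int\bs s\,\dot w_k^*\,dP_{\bb}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:linear}--\ref{thm:logistic}} \label{app:models}

\subsection*{Linear regression}

In a correct linear model, $\bH$ is constant and $v_k=\|\bg_k\|_{\bH^{-1}}^2+2\dv\bh_k$.

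\begin{proof}[Proof of Theorem \ref{thm:linear}]
(a) Let $\bs\Gamma=(\sum_i\bx_i\bx_i^T)^{-1}$, and let $\Omega_X$ be the event that $n^{-1}\sum_i\bx_i\bx_i^T$ is within $n^{-1/3}$ of $\bH$. Put $e_n=\E[\tr(\bH\bs\Gamma);\Omega_X]$. Given covariates in $\Omega_X$, $\hat\bb\sim\mathcal N(\bb,\bs\Gamma)$. On $\Omega_n$, Lemma \ref{lem:laplace} gives
\begin{align*}
\hat\bb_k-\hat\bb=\bs\Gamma\{\bg_k+\nabla^2f_k(\hat\bb-\bb)\}+O(n^{-1}\epsilon_n^2+n^{-2}).
\end{align*}
Expanding the square shows that $\E\|\hat\bb_k-\bb\|_{\bH}^2=e_n+n^{-2}\{v_k+o(1)\}$, locally uniformly in $\bb$.

Let $\phi$ be smooth and compactly supported, with $\int\phi^2=1$. Write $\tilde\bb=\hat\bb+\bs\xi$. The conditional likelihood $p_{\bb}$ satisfies $(\hat\bb-\bb)p_{\bb}=\bs\Gamma\nabla p_{\bb}$. For fixed data, integration by parts in $\bb$ gives
\begin{align*}
\int\phi^2\big(\|\tilde\bb-\bb\|^2_{\bH}-\|\hat\bb-\bb\|_{\bH}^2\big)p_{\bb}
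=\int\big(\phi^2\|\bs\xi\|_{\bH}^2-4\phi\,\bs\xi^T\bH\bs\Gamma\nabla\phi\big)p_{\bb}
\ge-4\int\|\bs\Gamma\nabla\phi\|_{\bH}^2\,p_{\bb}.
\end{align*}
Integrate over the data in $\Omega_X$, and put $v_*=\min_kv_k$. If $U$ contains the support of $\phi$, then $n^2$ times the supremum in (a) is at least
$-\int(4\|\nabla\phi\|_{\bH^{-1}}^2+v_*\phi^2)-o(1)$.
It remains to make this integral negative, and the normalization of $\phi$ may now be dropped. Integration by parts gives
\begin{align*}
\mathcal I_k(\phi):=\int\big(4\|\nabla\phi\|^2_{\bH^{-1}}+v_k\phi^2\big)=\int\|2\nabla\phi-\phi\bg_k\|_{\bH^{-1}}^2 .
\end{align*}
Let $\phi_{k,R}=\sqrt{\pi_k}\,\varphi(\bb/R)$, where $\varphi$ is a smooth cutoff equal to one near zero. Then $\mathcal I_k(\phi_{k,R})=O(R^{-2})$. If $v_j\equiv v_k$, then $\mathcal I_j(\phi_{k,R})\to0$, and Fatou's lemma gives $\bg_j\equiv\bg_k$, that is, $\pi_j=\pi_k$. So the $v_k$ are not all equal, and some $v_k$ exceeds $v_*$ on an open set. For that $k$ and large $R$, $\mathcal I_k(\phi_{k,R})-\int(v_k-v_*)\phi_{k,R}^2<0$, as required.

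(b) Let $\bar\pi=\sqrt{\pi_1\pi_2}$. Direct calculation gives $\bar\pi q=2\dv(\bar\pi\bs a)$. Hence $\int\bar\pi q=0$ and $\int\bar\pi q\,(f_2-f_1)=-2\int\bar\pi\|\bs d\|^2_{\bH^{-1}}<0$. So $q$ is a polynomial of degree at most two that changes sign. Its zero set is therefore a smooth hypersurface outside a possibly empty affine subspace of codimension at least two. The divergence theorem gives
\begin{align*}
0<\int_{q>0}\bar\pi q=-2\int_{q=0}\bar\pi\,\frac{\bs a^T\nabla q}{\|\nabla q\|}\,dS .
\end{align*}
Thus some point has $q=0$ and $\bs a^T\nabla q<0$. Let $U$ contain it, and follow the integral curve of $\bs a$ through it for times $|\sigma|\le\Lambda n^{-1/2}$. Then $q\ge c\Lambda n^{-1/2}$ at the start and $q\le-c\Lambda n^{-1/2}$ at the end.

On $\Omega_n$, $n^2\{\CV(\bw_2^0)-\CV(\bw_1^0)\}$ is within $\sqrt2\zeta_n$ of $q$. For a large constant $\Lambda$, Markov's inequality shows that the probability $\omega_2$ of selecting the second candidate rises from at most $1/4$ to at least $3/4$ along the curve. So $\bs a^T\nabla\omega_2\ge\sqrt n/(4\Lambda)$ somewhere, and \eqref{eq:transport} gives the lower bound. The upper bound is Theorem \ref{thm:upper}(a).

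(c) The Hessian $\bD=\bs S_1^{-1}-\bs S_2^{-1}$ has the same inertia as $\bs S_2-\bs S_1$, by simultaneous diagonalization. Combine Theorem \ref{thm:upper}(c) with part (a).

(d) As $\bD$ is nonsingular, $\bs d$ has a unique zero $\bb_0$. The common gradient $\bg=\bg_1(\bb_0)=\bg_2(\bb_0)$ is nonzero, since $\bs m_1\ne\bs m_2$. By \eqref{eq:q}, $\bs\gamma=2\bD\bH^{-1}\bg$. So the priors cross if $\bs N=\bH^{-1}$ satisfies $\tr(\bs N\bD)=0$ and $\bs N\bg$ is not a multiple of $\bD^{-1}\bg$. The first condition defines a hyperplane of symmetric matrices, which meets the positive definite cone because $\bD$ is indefinite. The second excludes a subspace of codimension $p-1\ge2$. A suitable $\bH$ therefore exists. Take $\bx\sim\mathcal N(\bs0,\bH)$ and apply Theorem \ref{thm:tradeoff}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Here $\bH=\bs I$ and $\hat\bb\sim\mathcal N(\bb,\bs I/n)$. Let $\pi_1=(1+\|\bb\|^2)^{-1/2}$. Its Laplacian is $-\{p+(p-3)\|\bb\|^2\}(1+\|\bb\|^2)^{-5/2}<0$. Let $\varphi$ be smooth, compactly supported and equal to $(\beta_1-1)\beta_2$ near $\bs e_1$. For small $\alpha>0$, $\pi_2=\pi_1e^{\alpha\varphi}$ is also superharmonic, and so is $\pi_1+\pi_2$.

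By \cite{Stein1981}, the posterior mean under a superharmonic prior has mean squared error at most $p/n$. This covers both candidates and BMA, and fixed averages follow by convexity. Integration by parts shows that $n(\hat\bb_k-\hat\bb)$ is the posterior mean of the bounded function $\nabla f_k$, so Assumption \ref{ass:4} holds.

At $\bb_0=\bs e_1$, one has $\bs d=\bs0$, $\bD=\alpha(\bs e_1\bs e_2^T+\bs e_2\bs e_1^T)$ and $\bg_1=-\bs e_1/2$. By \eqref{eq:q}, $\bs\gamma=-\alpha\bs e_2$, so $\bD\bs\gamma=-\alpha^2\bs e_1$ and the priors cross. Theorem \ref{thm:upper}(a), applied with the flat prior as a third candidate, shows that each fixed average has mean squared error $p/n+O(n^{-2})$ near $\bb_0$. Theorem \ref{thm:tradeoff}(a) completes the proof.
\end{proof}

\subsection*{Logistic regression}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
Let $\bs\tau_Q(\bb)$ be the gradient of $\int\{y-\expit(\bx^T\bb)\}^2dQ$. The Hessian of the integrand is $O(\|\bx\|^2)=O(F(z)^2)$. On $\Omega_n$, Lemmas \ref{lem:smooth} and \ref{lem:laplace} show that the posterior means without observation $i$ are within $O(n^{-1}F(z_i)^2)$ of $\hat\bb$. Their differences are $n^{-1}(\bh_k-\bh_j)(\Pn)+O(n^{-2}F(z_i)^2)$. The same holds for the full sample, without the factor $F(z_i)^2$.

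The score \eqref{eq:brier} is the weighted mean of the candidate scores minus the weighted variance of their predictions. Taylor's theorem therefore shows that
\begin{align} \label{eq:linear}
n\CV(\bw)-\bs\tau_{\Pn}(\hat\bb)^T\bh_{\bw}(\Pn)\qquad\text{and}\qquad nL(\bw)-\bs\tau_P(\hat\bb)^T\bh_{\bw}(\Pn)
\end{align}
have Lipschitz constants $O(n^{-3/4})$ on $\Omega_n$.

(a) The coefficients of both linear functions in \eqref{eq:linear} converge in probability to $\bs\tau^T\bh_k$. The smallest limit is separated from the rest, so both criteria are eventually minimized only at $\bw^0_{k^*}$.

(b) Now $\bs\tau=\bs0$, and the derivative of $\bs\tau_P$ at $\bb(P)$ is the positive definite matrix $\bs N=2\E[\nu^2\bx\bx^T]$. The hypothesis implies that $\bs a=\bh_2-\bh_1\ne\bs0$. Put $\bs b=\bH^{-1}\bs N\bs a$. Since $\hat\bb-\bb(P)=\bs\psi+O_p(n^{-1})$, the slopes in $w_2$ of the two linear functions are, up to $o_p(n^{-1/2})$,
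\begin{align*}
\frac1n\sum_i(y_i-\mu_i)(\bx_i^T\bs b-2\nu_i\bx_i^T\bs a)\qquad\text{and}\qquad\frac1n\sum_i(y_i-\mu_i)\bx_i^T\bs b .
\end{align*}
The summands are centered. The first has positive variance by hypothesis, and the second because $\bs b\ne\bs0$. Their covariance is $\bs b^T\bH\bs b-\bs b^T\bs N\bs a=0$. After multiplication by $\sqrt n$, the slopes thus converge to independent, centered, nondegenerate normal variables. With probability tending to one they dominate the $O(n^{-3/4})$ remainders, and their signs determine $\wBS$ and $\tilde\bw$.
\end{proof}

\end{document}
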